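# Corridors and uniform convergence for noncommuting observables

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik and Chervonenkis [2, 3] showed that the entropy per symbol decides whether sample means converge to expectations uniformly over a bounded class of functions. The paper [1] describes what happens otherwise: the class follows the two boundaries of a corridor in any prescribed order. Both results concern the set of vectors (Q(x₁,α),…,Q(x_l,α)). Observables that do not commute have no joint values, so for them this set does not exist. Here we obtain a criterion and a corridor theorem without it.

Let φ be a normal state on a von Neumann algebra, and let 0 ≤ Q_α ≤ I be any class of operators in that algebra. On l independent copies we replace the expectation of a supremum by

$$E^*X=\inf\{\varphi^{\otimes l}(B):\ B\ge X_\alpha\ \text{for all }\alpha\},$$

and uniform convergence is understood in this sense. With Q¹ = Q and Q⁰ = I − Q, put

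$$N_l=\sum_{\omega\in\{0,1\}^l}E^*\big(Q^{\omega_1}\otimes\dots\otimes Q^{\omega_l}\big),\qquad C=\lim_{l\to\infty}\frac{\ln N_l}{l}.$$

We prove three statements.

1. Means converge to expectations uniformly if and only if C = 0. In that case a deviation larger than ε has probability at most exp(−2ε²l + o(l)). The equivalence also holds uniformly over any collection of algebras, states and classes, for instance over matrices of all sizes. We obtain no explicit sample size.

2. The class has a corridor of thickness exactly e^C − 1, and no thicker one. Its boundaries are two extensions of φ. A measurement on the environment of the sample can select α so that the copies follow these boundaries independently, in any prescribed order and to any accuracy.

3. Finite fat-shattering dimension and uniformly bounded metric entropy, each sufficient for functions, are not sufficient here even together. A class of projections can have both properties while N_l = 2^l.

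Thus the entropy per symbol and the corridor survive the loss of commutativity, while these two usual measures of capacity do not.

## Introduction

Let M be a von Neumann algebra with identity I and normal state φ. Let Q_α, α ∈ Λ, be elements of M with 0 ≤ Q_α ≤ I. We call this triple a *model*. The classical case is M = L^∞(X,P). Another is a matrix algebra with φ(x) = tr(ρx).

A sample of length l is the tensor power M_l of M with the state φ_l = φ^{⊗l}. We write x^{(i)} for x acting on the i-th copy, and x̄ for the mean of x^{(1)},…,x^{(l)}.

A *family* on l copies is a norm-bounded collection X = (X_α) of self-adjoint elements of M_l. Families form an ordered real vector space A_l. Inequalities, functions and tensor products of families are taken for each α separately. A single operator is regarded as a constant family.

A *choice* Ω is a decomposition φ_l = Σ_α ρ_α into positive functionals, of which finitely many are nonzero. Put

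$$\Omega(X)=\sum_\alpha\rho_\alpha(X_\alpha),\qquad E^*X=\sup_\Omega\Omega(X).$$

Lemma 1 shows that this agrees with the formula in the abstract.

For functions, a choice is a randomized rule that picks α after seeing the sample, and E\*X = E sup_α X_α when Λ is countable. In general, the choices are the ensembles that can be produced by measuring a system which purifies the sample [11]. On positive families, E\* is the familiar noncommutative maximal norm; compare [12].

Choices form a convex set. They can be permuted, restricted to some of the copies, and extended to new copies by tensoring with φ. So E\* is monotone, sublinear and invariant under permutations, and E\*(X⊗I) = E\*X.

Set μ_α = φ(Q_α) and d_α = Q̄_α − μ_α. Using spectral projections, define

$$P_l(\varepsilon)=E^*\,\mathbf 1(|d|>\varepsilon).$$

This is the largest probability of a deviation when α is chosen first and Q_α is then measured on every copy. *Uniform convergence* means that P_l(ε) → 0 for every ε > 0.

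The number N_l was defined in the abstract. For a countable class of indicator functions it is the expected number of dichotomies of the sample. For other functions it is an expected Shtarkov sum [18].

For functions, the closest results are [1–3] and Talagrand's theorem [4] on sets that are almost surely shattered. Convergence for all distributions at once is characterized by the fat-shattering dimension [5], with the optimal scale found in [6]. For a single observable, a noncommutative strong law is proved in [7]. Quantum learning theory applies the fat-shattering dimension to the numbers tr(ρQ) [8, 9], and [10] combines it with joint measurability. I know of no earlier entropy criterion or corridor theorem for the convergence defined above. This convergence concerns a sample from a given state. We do not claim that an unknown state can be estimated.

The main step is Theorem 1. A natural tool for it would be a quantitative de Finetti theorem, but for general symmetric states the error in such a theorem must depend on the dimension [14]. We remove the dimension by means of Latała's estimate for Gaussian chaoses [15]. The other borrowed ideas are the extreme point argument of Størmer [13], the cavity method of statistical mechanics, and a decomposition in the manner of Frieze and Kannan [16]. Standard facts on von Neumann algebras are in [17].

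## Majorants and exchangeable systems

**Lemma 1.** *Let X ∈ A_l have ‖X_α‖ ≤ 1, and let 0 < δ ≤ 1. There is a self-adjoint B ∈ M_l with*

$$B\ge X_\alpha\ \text{ for all }\alpha,\qquad \varphi_l(B)\le E^*X+\delta,\qquad \|B\|\le 4/\delta .$$

*Conversely, every majorant B of X has φ_l(B) ≥ E\*X.*

The converse holds because Ω(B) = φ_l(B) for every choice.

For a normal state χ on M_l, let G(χ) be the supremum of Σρ_α(X_α) over finite decompositions χ = Σρ_α. The function G is concave, and G(χ) ≥ χ(X_α) for every α.

In the standard representation, two normal states χ, χ′ are given by unit vectors ξ, ξ′ with ‖ξ−ξ′‖² ≤ ‖χ−χ′‖. A decomposition of χ has the form ρ_α(x) = (x e_α ξ, ξ), where the e_α are positive elements of the commutant with sum I. The same e_α decompose χ′. The two values of Σρ_α(X_α) are (Yξ,ξ) and (Yξ′,ξ′), where Y = ΣX_α e_α has norm at most 1. Therefore

$$G(\chi)\le E^*X+2\|\chi-\varphi_l\|^{1/2}\le E^*X+\delta+\|\chi-\varphi_l\|/\delta .$$

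The right side is continuous and convex on the self-adjoint part of the predual. By the Hahn–Banach theorem, some affine function χ ↦ c + χ(B′) lies below it everywhere and above G on the states. Necessarily ‖B′‖ ≤ 1/δ.

Then B = cI + B′ majorizes X, and −1 ≤ φ_l(B) ≤ E\*X + δ ≤ 2. Hence ‖B‖ ≤ 2 + 2/δ ≤ 4/δ. ∎

In particular, for a positive Y ∈ M_m, a family X on further copies and any choice Ω,

$$\Omega(Y\otimes X)\le\varphi_m(Y)\,E^*X. \tag{1}$$

The next lemma will be used both for the spaces A_j and for their ultraproducts. Put A₀ = ℝ. Fix a positive e ∈ A₁ such that every X ∈ A_j satisfies ±X ≤ c e^{⊗j} for some number c.

A *system with unit e* is a sequence w of positive linear functionals on A₀, A₁, …, invariant under permutations of the copies, with

$$w(1)=1,\qquad w(X\otimes e)=w(X).$$

A system θ is *multiplicative* if θ(X⊗Y) = θ(X)θ(Y) for all X and Y.

**Lemma 2.** *Every system w is the barycentre of a Radon probability measure π on the multiplicative systems. Every θ in the support of π satisfies, for all X,*

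$$|\theta(X)|\le\lim_{m\to\infty,\ m\text{ even}}w(X^{\otimes m})^{1/m}. \tag{2}$$

The inequalities ±X ≤ c e^{⊗j} give |w(X)| ≤ c. So the systems form a compact convex set under pointwise convergence.

If 0 ≤ Y ≤ e^{⊗i}, then w(·⊗Y) and w(·⊗(e^{⊗i}−Y)) are nonnegative multiples of systems, and their sum is w. For an extreme w this forces w(X⊗Y) = w(X)w(Y). Such Y span A_i, so extreme systems are multiplicative.

The multiplicative systems form a closed set, and the Krein–Milman theorem gives π. Finally, w(X^{⊗m}) = ∫θ(X)^m dπ. So the limit in (2) is the maximum of |θ(X)| on the support. ∎

## Products and means

For a family a ∈ A₁ with 0 ≤ a_α ≤ I, put

$$s_l=E^*\Big(\frac1l\sum_{i=1}^l a^{(i)}\Big),\qquad v_l=E^*\big(a^{\otimes l}\big),\qquad v_0=1 .$$

Entropies are quantities of the second kind. For a countable class, the expected volume in [1] is (1+ε)^l v_l. Here a_α(x,y) is the indicator of |Q(x,α) − y| < ε/2, and y is uniform on [−ε/2, 1+ε/2].

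The number v_l may come entirely from exponentially rare outcomes of a choice, whereas s_l describes typical outcomes. Nevertheless the two determine each other asymptotically.

**Theorem 1.** *For every k ≥ 1 and ε > 0 there is L(k,ε), independent of the algebra, the state and the family, such that*

$$v_l^{1/l}\le s_k+\varepsilon\qquad\text{for all } l\ge L(k,\varepsilon). \tag{3}$$

*Also, for all k, l ≥ 1,*

$$s_l^{\,k}\le v_k+k^2/l. \tag{4}$$

*Consequently s_l and v_l^{1/l} converge to the same limit.*

For (4), Jensen's inequality gives Ω(ā)^k ≤ Ω(ā^k) for every choice on l copies. Expand ā^k as an average of products. Those with k distinct indices contribute at most v_k. The others are contractions, and their proportion is at most k²/l.

Together, (3) and (4) give limsup v_l^{1/l} ≤ inf s_k and limsup s_l ≤ inf v_k^{1/k}. This implies the last assertion. It remains to prove (3).

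If p is the support of φ, replacing M by pMp and a_α by pa_αp changes neither s_l nor v_l. So we may assume that φ is faithful. Let ξ be its cyclic vector and J the modular conjugation. On self-adjoint elements put

$$\langle x,y\rangle=(xJyJ\xi,\xi).$$

For matrices this is tr(ρ^{1/2}xρ^{1/2}y). We use two standard facts.

- **(F1)** This is a real inner product, with ‖x‖₂ ≤ ‖x‖ and ⟨x,I⟩ = φ(x). If H is the completion, then the corresponding space for M_l is H^{⊗l}.
- **(F2)** The functionals 0 ≤ χ ≤ φ are exactly the functionals ⟨·,h⟩ with 0 ≤ h ≤ I.

For T ∈ H^{⊗j} define

$$\|T\|_\vee=\sup\{|\langle T,u_1\otimes\dots\otimes u_j\rangle|:\ \|u_i\|_2\le1\}.$$

Arrange the jm factors of T^{⊗m} in m rows of length j. Let Π be the average over all permutations that preserve each column.

**Lemma 3.** *There is c_j, depending only on j, such that*

$$\|\Pi T^{\otimes m}\|_2^{1/m}\le c_j\big(\|T\|_\vee+m^{-1/2}\|T\|_2\big).$$

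By approximation we may take H finite-dimensional. Let g₁,…,g_j be independent standard Gaussian vectors. Latała's theorem [15, Theorem 1] states that for p ≥ 2

$$\|T(g_1,\dots,g_j)\|_{L^p}\le c'_j\sum_{\mathcal P}p^{|\mathcal P|/2}\|T\|_{\mathcal P}.$$

The sum is over the partitions of {1,…,j}. The norm ‖T‖_𝒫 is the supremum of T on tensor products of unit vectors, one vector for each block. The finest partition gives ‖T‖_∨. Every other partition has at most j − 1 blocks and gives at most ‖T‖₂.

Splitting into real and imaginary parts, we get the same bound for standard complex Gaussian vectors z₁,…,z_j, with an extra factor 2^{j/2}. For these vectors Wick's formula gives

$$E\,|T(z_1,\dots,z_j)|^{2m}=(m!)^j\,\|\Pi T^{\otimes m}\|_2^2 .$$

Take p = 2m and use m! ≥ (m/e)^m. ∎

**Lemma 4.** *Let T ∈ M_k be self-adjoint, let ‖u_i‖₂ ≤ 1, and let R > 0. There are self-adjoint u′_i ∈ M with ‖u′_i‖ ≤ R and ‖u′_i‖₂ ≤ 1 such that*

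$$|\langle T,\ u_1\otimes\dots\otimes u_k-u'_1\otimes\dots\otimes u'_k\rangle|\le k\|T\|/R .$$

For u ∈ H, let ‖u‖₁ be the norm of the normal functional ⟨·,u⟩. Then ‖u‖₁ ≤ ‖u‖₂.

The self-adjoint elements of norm at most R form a convex, weakly compact subset of H. For ‖u‖₂ ≤ 1, let u′ be the nearest point of this set, and put u″ = u − u′. The nearest point property says that R‖u″‖₁ = ⟨u″,u′⟩. Expanding ‖u′+u″‖₂² ≤ 1 now gives ‖u′‖₂ ≤ 1 and ‖u″‖₁ ≤ 1/R.

Norms of normal functionals multiply under tensor products. So replacing one u_i by u′_i changes the pairing with T by at most ‖T‖/R. ∎

We now prove (3), in four steps.

*Step 1. A sequence of counterexamples.* Suppose that (3) fails for some k and ε. Then there are examples, numbered by n, and integers L_n → ∞, such that v_{L_n}^{1/L_n} > s_k + ε in the n-th example. We usually omit the index n.

Put η = ε/4 and replace a by ηI + (1−η)a. This does not decrease v_l, and it increases s_k by at most η. Now a ≥ ηI.

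Lemma 1 gives operators B_n on k copies with

$$B_n\ge\frac1k\sum_{i=1}^k a^{(i)}_\alpha\ \text{ for all }\alpha,\qquad \|B_n\|\le4/\eta,\qquad v_{L_n}^{1/L_n}>\varphi_k(B_n)+2\eta. \tag{5}$$

Pass to a subsequence on which φ_k(B_n) → β, and put λ = β + η/2. We may assume that v_{L_n}^{1/L_n} > λ + η for all n. In particular 0 < λ < 1. We shall reach the contradiction λ ≤ β.

Let l = l_n maximize v_l λ^{−l} over 0 ≤ l ≤ L_n. Since v_l ≤ 1, we have λ^{−l_n} ≥ (1+η/λ)^{L_n}, so l_n → ∞. By maximality, v_{l−m} ≤ λ^{−m}v_l for m ≤ l.

Take a choice Ω with Ω(a^{⊗l}) ≥ v_l/2, and average it over all permutations. For X ∈ A_m with m ≤ l, define

$$w_n(X)=\frac{\Omega(X\otimes a^{\otimes(l-m)})}{\Omega(a^{\otimes l})}.$$

By (1), the restriction of w_n to M_m is at most 2λ^{−m}φ_m. With (F2), this gives for self-adjoint Y ∈ M_m

$$w_n(Y)\le2\lambda^{-m}\varphi_m(Y)\ \text{ if }Y\ge0,\qquad |w_n(Y)|\le2\lambda^{-m}\|Y\|_2 . \tag{6}$$

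*Step 2. Passage to the limit.* From now on, limits in n are taken along a fixed free ultrafilter.

Let 𝐀_j consist of the bounded sequences X = (X_n), where X_n is a family on j copies in the n-th example. Identify two sequences if the norm of their difference tends to zero. Call X positive if it has a positive representative.

Let 𝐌_j ⊂ 𝐀_j be the subspace given by constant families. On it, φ_j, ⟨·,·⟩ and ‖·‖_∨ are defined as limits.

The formula w(X) = lim w_n(X_n) defines a system with unit a. Apply Lemma 2 and fix θ in the support of π. Then θ(a) = 1. By (2) and the first part of (6),

$$0\le\lambda\theta(Y)\le\varphi(Y)\qquad\text{for positive }Y\in\mathbf M_1. \tag{7}$$

For T ∈ 𝐌_j, symmetry gives w_n(T_n^{⊗m}) = w_n(ΠT_n^{⊗m}). Apply the second part of (6) and Lemma 3, and let first n and then m tend to infinity. By (2),

$$\lambda^j|\theta(T)|\le c_j\|T\|_\vee . \tag{8}$$

*Step 3. Splitting the majorant.* Let B = (B_n), and fix δ > 0. Let W ⊂ 𝐌_k be the linear span of the products b₁⊗…⊗b_k with b_i ∈ 𝐌₁. Choose B′ ∈ W with

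$$\|B-B'\|_2^2\le\operatorname{dist}_2(B,W)^2+\delta^2,$$

and put B″ = B − B′.

If u ∈ W and ‖u‖₂ ≤ 1, subtracting ⟨B″,u⟩u from B″ lowers its squared norm by at least ⟨B″,u⟩². Hence |⟨B″,u⟩| ≤ δ.

In each example, apply Lemma 4 to vectors that attain ‖B″_n‖_∨ up to 1/n. The truncated vectors form bounded sequences, so their product lies in W. This gives ‖B″‖_∨ ≤ δ + k‖B″‖/R for every R. Therefore

$$\|B''\|_\vee\le\delta. \tag{9}$$

Let b¹,…,b^r ∈ 𝐌₁ list the identity and all factors that occur in B′. We claim that there are functionals 0 ≤ χ_n ≤ φ with

$$\lim\chi_n(b^i_n)=\varphi(b^i)-\lambda\theta(b^i),\qquad i=1,\dots,r. \tag{10}$$

Indeed, the sets K_n = {(χ(b^i_n))_i : 0 ≤ χ ≤ φ} are compact, convex and uniformly bounded in ℝ^r. So they have a compact convex limit K in the Hausdorff metric.

Take t ∈ ℝ^r and b = Σt_i b^i. The support function of K_n at t is E\* of the two-element family {b_n, 0}. By Lemma 1, including its norm bound, there are Y ∈ 𝐌₁ with Y ≥ b and Y ≥ 0 for which φ(Y) is arbitrarily close to the support function of K at t. By (7),

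$$(\varphi-\lambda\theta)(b)\le(\varphi-\lambda\theta)(Y)\le\varphi(Y).$$

Since t is arbitrary, the vector on the right of (10) belongs to K. This proves the claim.

*Step 4. Two estimates of one sum.* For X ∈ 𝐌_k and S ⊂ {1,…,k}, let X^S be obtained by applying χ_n to the copies outside S. For empty S this is a number. Put

$$F(X)=\sum_S\lambda^{|S|}\theta(X^S).$$

On a product of elements b^i, the sum factors by multiplicativity. So (10) gives F(B′) = φ_k(B′).

By (F2), applying χ_n is a contraction with a vector of norm at most 1 in H, and it does not increase ‖·‖_∨. So (8) and (9) give |F(B″)| ≤ 2^k cδ, where c = max(1,c₁,…,c_k). Also |φ_k(B″)| ≤ δ. Altogether,

$$F(B)\le\beta+(2^kc+1)\delta .$$

On the other hand, put u = λθ(I). By (10), lim χ_n(I) = 1 − u. Dropping the terms with i ∉ S from (5), we get

$$B^S\ge(1-u)^{k-|S|}\,\frac1k\sum_{i\in S}a^{(i)} .$$

On |S| copies, θ(a^{(i)}) = θ(I)^{|S|−1}. Hence

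$$F(B)\ge\frac\lambda k\sum_{i=1}^k\ \sum_{S\ni i}u^{|S|-1}(1-u)^{k-|S|}=\lambda .$$

As δ is arbitrary, λ ≤ β. This contradiction completes the proof of Theorem 1. ∎

## Construction of the wide corridor

A *boundary* is a positive linear functional ν on A₁ that agrees with φ on constant families. It assigns a value to every expression built from Q_α and elements of M, as if α were a random parameter correlated with one copy.

Boundaries ν₁,…,ν_q form a *corridor* if the following holds. Take any l, any sequence y₁,…,y_l in {1,…,q}, any δ > 0, and any finite set of products X₁⊗…⊗X_l with X_i ∈ A₁. Then there is one choice Ω such that, for all these products,

$$\Big|\,\Omega(X_1\otimes\dots\otimes X_l)-\prod_{i=1}^l\nu_{y_i}(X_i)\Big|<\delta .$$

The same α acts on all copies, and the boundaries do not depend on l.

**Theorem 2.** *Let a¹,…,a^q be families of positive contractions, and put*

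$$V_l=\sum_{y_1,\dots,y_l}E^*\big(a^{y_1}\otimes\dots\otimes a^{y_l}\big).$$

*Then*

$$\lim_{l\to\infty}V_l^{1/l}=\max\ \sum_{y=1}^q\nu_y(a^y),$$

*where the maximum is over all corridors and is attained.*

For any corridor, the term of V_l indexed by y₁,…,y_l is at least Πν_{y_i}(a^{y_i}). Summing gives V_l ≥ (Σν_y(a^y))^l.

For the other direction, attach to each copy an independent uniform label. That is, use the algebra M⊗ℂ^q with the product state φ̃, and the family ã = Σa^y⊗e_y, where the e_y are the minimal projections of ℂ^q.

A choice in the enlarged algebra is a separate choice for each sequence of labels. So v_l(ã) = q^{−l}V_l. By Theorem 1, V_l^{1/l} → qs, where s = lim s_l(ã).

Take permutation-invariant choices Ω_l that attain s_l(ã) up to 1/l. Restrict them to the first j copies and let l → ∞ along an ultrafilter. This gives a system w whose unit is the identity. It satisfies w(ã) = s and agrees with φ̃_j on constants.

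Let π be given by Lemma 2. For a constant Y on j copies,

$$\int\theta(Y)\,d\pi=\tilde\varphi_j(Y),\qquad\int\theta(Y)^2\,d\pi=w(Y\otimes Y)=\tilde\varphi_j(Y)^2 .$$

Hence every θ in the support of π agrees with φ̃_j on constants. Pick one with θ(ã) ≥ s, and define

$$\nu_y(X)=q\,\theta(X\otimes e_y).$$

These are boundaries, and Σν_y(a^y) ≥ qs.

Fix y₁,…,y_l. For X ∈ A_l, let Θ(X) be q^l times the value of θ on X with the labels e_{y₁},…,e_{y_l} attached. By multiplicativity,

$$\Theta(X_1\otimes\dots\otimes X_l)=\prod_i\nu_{y_i}(X_i).$$

The functional Θ is positive and equals φ_l on constants. So Lemma 1 gives Θ(X) ≤ E\*X for every X ∈ A_l.

By separation in finite dimension, the values of Θ on finitely many families lie in the closure of the convex set of their values under choices. Thus the ν_y form a corridor. ∎

**Corollary.** *The limit of E\*d as l → ∞ is the maximum of ν(Q − μ) over the corridors that consist of one boundary ν.*

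Apply Theorems 1 and 2 with q = 1 and a = (I + Q − μ)/2. ∎

## The narrow corridor and uniform convergence

The *thickness* of a corridor (ν₀, ν₁) is ν₁(Q) − ν₀(Q). We also need the average

$$r_l=2^{-l}\sum_{\sigma\in\{-1,1\}^l}E^*\Big(\frac2l\sum_{i=1}^l\sigma_iQ^{(i)}\Big).$$

Taking a fixed α shows that r_l ≥ 0 and N_l ≥ 1.

**Theorem 3.** *In every model the limit C exists. The largest thickness of a corridor is attained and equals*

$$e^C-1=\lim_{l\to\infty} r_l .$$

*Moreover, in every model,*

$$N_l\le(1+r_k+\varepsilon)^l\ \text{ for }l\ge L(k,\varepsilon/2),\qquad (1+r_l)^k\le N_k+2^kk^2/l\ \text{ for all }k,l. \tag{11}$$

Use Theorem 2 with the two families I − Q and Q. Then V_l = N_l, and

$$\nu_0(I-Q)+\nu_1(Q)=1+\nu_1(Q)-\nu_0(Q).$$

For the family ã of that proof, 2^l v_l = N_l and 2s_l = 1 + r_l. The remaining assertions are therefore those of Theorem 1. ∎

**Note 1.** For M = L^∞(X,P) and countable Λ, this gives a corridor in the sense of [1]. Each ν_y defines a joint law of x and of a value of Q, with first marginal P. Let K_y(x) be the support of the conditional law given x.

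Under every choice, the vector of values lies in the set Z = {(Q(x_i,α))_i : α ∈ Λ}. The portmanteau theorem for laws with a fixed first marginal then gives ΠK_{ω_i}(x_i) ⊂ cl Z for almost every sample. The least and greatest points of K₀(x) ∪ K₁(x) serve as ψ₀(x) and ψ₁(x), and ∫(ψ₁−ψ₀)dP ≥ e^C − 1.

**Theorem 4.** *Consider any collection of models. The following conditions are equivalent, each being required uniformly over the collection.*

*(a) P_l(ε) → 0 for every ε > 0.*

*(b) (ln N_l)/l → 0.*

*(c) P_l(ε) ≤ exp(−2ε²l + o(l)) for every ε > 0.*

*(d) There are projections p_l ∈ M_l with φ_l(p_l) → 1 and sup_α ‖(Q̄_α − μ_α)p_l‖ → 0.*

*For a single model, they hold if and only if no corridor has positive thickness.*

The last sentence follows from (b) and Theorem 3. All limits below are uniform over the collection. By (11), condition (b) is equivalent to r_l → 0.

Let Δ_l be E\* of the doubled family {d_α, −d_α}. We first show that

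$$\Delta_l\le2r_l+l^{-1/2},\qquad r_l\le4\Delta_l+2l^{-1/2}. \tag{12}$$

Extending a choice by l new copies gives

$$E^*d\le E^*\Big(\frac1l\sum_{i=1}^l\big(Q^{(i)}-Q^{(l+i)}\big)\Big).$$

Exchanging copies i and l+i inserts arbitrary signs on the right. Averaging over the signs and using sublinearity, we get E\*d ≤ r_l. Likewise E\*(−d) ≤ r_l.

Fix one index α₀. If B₊ and B₋ majorize d and −d, then both are at least −|d_{α₀}|. So B₊ + B₋ + |d_{α₀}| majorizes the doubled family. Since φ_l(|d_{α₀}|) ≤ l^{−1/2}, the first inequality in (12) follows.

For any set S of copies, E\*(±Σ_{i∈S}(Q^{(i)} − μ)) ≤ lΔ_l. To see this, restrict a choice to S and extend it by φ. Now split Σσ_iQ^{(i)} into two such sums and the term μΣσ_i. This gives the second inequality.

Thus (b) is equivalent to Δ_l → 0. Condition (a) implies this, because ±d ≤ ε + **1**(|d| > ε).

Suppose that Δ_l → 0. Put t = 4ε and a_α = e^{−t}exp(t(Q_α − μ_α)), so that 0 ≤ a_α ≤ I. Convexity of the exponential and Hoeffding's lemma give

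$$e^ta_\alpha\le e^{-t\mu_\alpha}\big(I+(e^t-1)Q_\alpha\big)\le e^{t^2/8}+c_\alpha(Q_\alpha-\mu_\alpha),$$

where c_α = e^{−tμ_α}(e^t − 1) lies in [0, e^t]. A majorant of the doubled family is positive, so

$$e^ts_k(a)\le e^{t^2/8}+e^t\Delta_k .$$

Also **1**(d_α > ε) ≤ e^{−ltε}(e^t a_α)^{⊗l}. By Theorem 1, for l ≥ L(k,δ),

$$\big(E^*\mathbf 1(d>\varepsilon)\big)^{1/l}\le e^{-t\varepsilon}\big(e^{t^2/8}+e^t\Delta_k+e^t\delta\big).$$

The right side tends to exp(−2ε²) as k → ∞ and δ → 0. The same argument for I − Q treats the other tail. This proves (c), which implies (a).

Finally, (a) is equivalent to E\*(d²) → 0. If this holds, take B ≥ d² with φ_l(B) ≤ γ_l², where γ_l > 0 and γ_l → 0. The projection p_l = **1**(B ≤ γ_l) satisfies φ_l(I − p_l) ≤ γ_l and ‖d_αp_l‖² ≤ γ_l. So (d) holds.

Conversely, (d) gives E\*(d²) → 0, because d² ≤ 2p_l d² p_l + 2(I − p_l). ∎

**Note 2.** For one matrix algebra these conditions always hold, by compactness. For matrices, the content of Theorem 4 is that the sample sizes in (a)–(d) control one another with no dependence on the dimension or the state. Because Theorem 1 is proved by contradiction, we have no explicit bound on L(k,ε).

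## Where the classical conditions fail

States χ₁,…,χ_h are *γ-shattered* if there are levels t₁,…,t_h with the following property. For every binary sequence ω, some α satisfies χ_i(Q_α) ≥ t_i + γ when ω_i = 1, and χ_i(Q_α) ≤ t_i when ω_i = 0.

For a countable class of functions, either of the properties 1 and 2 below implies uniform convergence [5, 3].

**Theorem 5.** *There is a countable class of projections, in a von Neumann algebra with a tracial state τ, with the following properties.*

*1) For every γ > 0, the size of a γ-shattered set of states is bounded.*

*2) At every positive radius, the covering number of the class in the seminorm χ(x\*x)^{1/2} is bounded uniformly over all states χ.*

*3) For the state τ we have N_l = 2^l for every l. So there is a corridor of thickness 1.*

Let γ_n, n ≥ 4, be pairwise anticommuting self-adjoint unitaries, and put f_n = (I + γ_n)/2. For n ≠ n′ we have f_n f_{n′} f_n = f_n/2.

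Take the infinite tensor power of the algebra they generate, with its trace τ. Let Q_n be f_n on each of the first m_n = ⌈log₂log₂ n⌉ factors and the identity on the others. For n < n′,

$$\|Q_nQ_{n'}\|=2^{-m_n/2},\qquad\tau(Q_nQ_{n'})=\tau(Q_n)\tau(Q_{n'}),\qquad\frac1{2\log_2n}\le\tau(Q_n)\le\frac12 .$$

Given γ, choose an integer R > 2/γ, and then n₀ with 2^{−m_{n₀}/2} ≤ 1/R. Consider the sum of any R projections Q_n with n ≥ n₀. Its norm equals that of the block matrix [Q_nQ_{n′}], which is at most 2.

Hence every state χ has χ(Q_n) ≥ γ for at most n₀ + R indices. A γ-shattered set of size h needs 2^{h−1} such indices for its first state, which proves 1). All the remaining projections lie within √γ of zero in the seminorm of χ, which proves 2).

For 3), fix l and ω, and put Y_n = Q_n^{ω₁}⊗…⊗Q_n^{ω_l}. These projections are pairwise uncorrelated under τ_l. Therefore

$$D_K=\frac1K\sum_{K<n\le2K}\frac{Y_n}{\tau_l(Y_n)}\qquad\text{satisfies}\qquad\tau_l\big((D_K-I)^2\big)\le\frac{(2\log_2 2K)^l}{K}\to0 .$$

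If B ≥ Y_n for all n, then τ_l(BY_n) ≥ τ_l(Y_n), so τ_l(BD_K) ≥ 1. Letting K → ∞ gives τ_l(B) ≥ 1. By Lemma 1, each of the 2^l terms of N_l equals 1. ∎

**Note 3.** The growth function of a class of sets is either 2^l or polynomially bounded [2]. For projections, every exponential base between 1 and 2 occurs.

Let 𝖷, 𝖹 be the Pauli matrices, let g_n be the Rademacher functions on [0,1], and let 0 < t < 1. Put

$$Q_n=\tfrac12\big(I+\sqrt{1-t^2}\,\mathsf Z+t\,g_n\mathsf X\big).$$

These are projections. The families Q and I − Q have the majorants ½((1+t)I ± √(1−t²) 𝖹), whose sum is (1+t)I. So N_l ≤ (1+t)^l for every normal state.

Equality holds for the normalized trace combined with Lebesgue measure. Decompose the sample according to the points x_i and the eigenvalues of the 𝖷^{(i)}. Then select n so that g_n(x_i)𝖷^{(i)} = 2ω_i − 1 for all i, which is almost surely possible. Each term of N_l is therefore ((1+t)/2)^l.
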